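# Safety of Force-Controlled Nonholonomic Robots Among Moving Obstacles: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when smooth feedback can keep a robot collision-free, from every collision-free state, against every motion of its environment. The kinematics are control-affine with at least two bracket-generating input fields, the inputs are unbounded, and the free set is an arbitrary open set of robot and environment configurations. Under force control, a safe feedback exists if and only if the free set is a Serre fibration over the configuration space of the environment. The feedback can then be chosen memoryless, periodic in time, independent of the velocity of the environment, and certified by a reciprocal control barrier function (CBF). For teams of unicycles whose constraints involve only positions, it can be chosen time-invariant. The same condition is necessary even for a continuous planner that knows the future and ignores the dynamics. Under velocity control, the exact condition is stronger: the free set must be a fiber bundle. An example with two unicycles separates the two conditions, so barrier backstepping has no converse.

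## I. Introduction

Whether a control task can be performed by continuous feedback is often a topological question. For nonholonomic stabilization, Brockett's condition excludes smooth time-invariant laws [1], while Coron's theorem provides time-periodic ones [2]. This paper asks the corresponding question for collision avoidance among moving obstacles.

Safety is commonly enforced by CBFs [3], [4]. For mechanical systems, one usually finds a barrier and a safe velocity for a kinematic model and then passes to forces by backstepping [5]–[7]. Han and Wang [8] gave a reciprocal version of this construction, which covers all initial velocities. They applied it to the force-controlled unicycle; see [9], [10] for subsequent work. Their kinematic design uses the fact that standing still is safe, which fails when the obstacles move. Two questions follow. In which moving environments does a force-controlled robot have a CBF? Is anything lost by designing at the kinematic level first?

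Earlier work gives partial information. Reactive laws handle particular classes of moving obstacles [11]. Necessary conditions for robust safety of compact sets appear in [12], [13]. Converse Lyapunov theorems produce a certificate once a forward complete closed loop is given [14]. For stabilization of general nonlinear systems, adding an integrator can help [15]. Parametrized motion planning [16] starts from a fibration of configuration spaces, and [17] studies velocity-level reaction rules in that setting.

The closest results are topological. Del Hoyo [18] proved that a surjective submersion is a fiber bundle exactly when it has a complete connection. We use his device of interleaving compact tubes twice. Ferry [19] constructed fibrations with open manifold fibers that are not bundles but become bundles after multiplication by a line. Meigniez [20] characterized fibrations and bundles among submersions and studied when the first property implies the second.

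We consider unbounded inputs and kinematics with at least two bracket-generating input fields, and we require safety from every collision-free state. The contributions are as follows.

1. A force-controlled robot has a safe feedback, and a reciprocal CBF, exactly when the free set is a Serre fibration (Theorem 2). Thus, if continuous collision-free paths can be planned for each obstacle motion separately, one memoryless periodic feedback works for all motions. It needs no prediction, obstacle velocity or speed bound.
2. A velocity-controlled robot has a safe feedback exactly when the free set is a fiber bundle (Theorem 3). The criteria differ, so the converse of [8, Theorem 1] is false (Proposition 3).
3. For any number of force-controlled unicycles with position constraints, the feedback and the CBF can be time-invariant (Theorem 4).

Force control helps because velocities can store a controller state. The main topological step shows that two real numbers always suffice, whatever the dimensions of the robot and the environment (Proposition 2). We have not found this statement in the literature. Its proof uses the convergence theorem of embedding calculus.

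Section II constructs CBFs on fiber bundles. Section III proves the exact criteria. Section IV gives examples, and Section V concludes.

## II. Constructions of CBFs

### A. Safety and Barrier Functions in a Moving Environment

Manifolds are smooth and have no boundary unless stated otherwise. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and "periodic" means $2\pi$-periodic in time. The configuration of the environment is a point $w$ of a connected Riemannian manifold $W$ of dimension $d\ge1$. A *motion* is a $C^1$ curve $w:\mathbb R\to W$. A *cube* is a copy of $[0,1]^d$ in a chart of $W$.

Consider a smooth system
$$\dot\zeta=F(\zeta)+H(\zeta)u \tag{1}$$
on a manifold $X$, and an open set $E\subset X\times W$. We write $E_w\subset X$ for its slice at $w$ and $E_D$ for its part over $D\subset W$. We call $E$ a *bundle* if $E\to W$ is a smooth locally trivial fiber bundle. A *feedback* is a smooth law $u=k(t,\zeta,w)$ on $\mathbb R\times E$.

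**Definition 1 (Safety).** A feedback is *safe along a motion* $w(\cdot)$ if, for every $t_0$ and every $\zeta(t_0)\in E_{w(t_0)}$, the solution exists and lies in $E_{w(t)}$ for all $t\ge t_0$. It is *safe* if it is safe along every motion.

Closed-loop derivatives of functions of $(t,\zeta,w)$ are regarded as functions of $(t,\zeta,w,\dot w)$.

**Definition 2 (Reciprocal CBF).** A smooth function $B:\mathbb T\times E\to\mathbb R_{>0}$ is a *CBF* if there is a periodic feedback with the following property. For every compact $W_0\subset W$ and every $c>0$, the sublevel sets of $B$ over $W_0$ are compact, and there is $\gamma>0$ such that
$$\dot B\le\gamma|\dot w|/B\qquad\text{whenever } w\in W_0,\ |\dot w|\le c. \tag{2}$$

By (2), $B^2$ is bounded along solutions on bounded time intervals. Hence this feedback is safe. We assemble CBFs from compact pieces.

**Definition 3 (Cage).** Let $D$ be a cube, $L\subset E_D$ compact and $c>0$. A *cage* for $(D,L,c)$ is a smooth function $b$ on $\mathbb T\times E_D$ such that:

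- $b<0$ on $\mathbb T\times L$, and $\{b\le\varepsilon\}$ is compact for some $\varepsilon>0$;
- under some periodic feedback, $\dot b<0$ on $\{b=0\}$ for all $|\dot w|\le c$.

The last condition is open and convex in $u$. By a partition of unity, it suffices to find a suitable input at each point of $\{b=0\}$.

**Lemma 1.** *Suppose every point of $W$ is interior to a cube over which cages exist for all $L$ and $c$. Then (1) has a CBF. Its feedback can agree with any given periodic nominal feedback on any given compact subset of $E$. If the cages and the nominal feedback are time-invariant, the CBF and its feedback can be as well.*

*Proof.* Cages restrict to smaller cubes. Choose a locally finite family $D_1,D_2,\dots$ of cubes that admit cages, and a partition of unity $\chi_j$ supported in their interiors. Exhaust $E$ by compact sets $L_s\subset\operatorname{int}L_{s+1}$, with $L_1$ containing the given compact set.

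At stage $s=1,2,\dots$, choose successively for $j\le s$ a cage $b_{sj}$ over $D_j$ with speed bound $s$. By taking $L$ large and multiplying the cage by a large constant, we arrange that:

- $\{b_{sj}\le1\}$ is compact;
- $\dot b_{sj}<0$ on the *shell* $\{|b_{sj}|\le1\}$ for $|\dot w|\le s$;
- over $D_j$, we have $b_{sj}<-1$ on $L_s$ and on all previously chosen sets $\{b_{s'i}\le1\}$.

The shells are compact, disjoint and locally finite, and they miss $L_1$. So one smooth feedback agrees with each cage feedback on its shell and with the nominal feedback on $L_1$.

Let $\beta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define the locally finite sums
$$n_j=\sum_{s\ge j}\beta(b_{sj}),\qquad B_0=1+\sum_j\chi_j n_j .$$
Outside the compact set $\{b_{sj}\le1\}$ we have $n_j\ge s-j+1$. Thus $B_0$ has compact sublevel sets over every compact $W_0$.

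At a point over $D_i\cap D_j$ with $n_j>0$, let $s$ be the largest index with $\beta(b_{sj})>0$. Then $n_j\le s$, and nesting gives $n_i\ge s-i$. Hence $|n_i-n_j|\le\max(i,j)$. Now
$$\dot B_0=\sum_{j,s}\chi_j\,\beta'(b_{sj})\,\dot b_{sj}+\sum_j n_j\,d\chi_j(\dot w).$$
Let $w\in W_0$ and $|\dot w|\le c$. In the first sum, the terms with $s\ge c$ are nonpositive. Each of the finitely many other terms is at most a constant times $|\dot w|$. The second sum has the same bound, because $\sum_j d\chi_j=0$ and the differences $n_i-n_j$ are bounded over $W_0$. Therefore $B=\sqrt{B_0}$ satisfies (2). ∎

### B. Cascaded Systems: Velocities as Memory

Consider the cascade
$$\dot q=f(q)+G(q)\eta, \tag{3a}$$
$$\dot\eta=u, \tag{3b}$$
where $q$ lies in a connected manifold $Q$ of dimension $n\ge1$, and $\eta,u\in\mathbb R^m$. The *free set* is a nonempty open set $\mathcal F\subset Q\times W$.

**Assumption 1.** The fields $f$ and $G$ are smooth, $m\ge2$, and the columns of $G$ together with their iterated Lie brackets span every tangent space of $Q$.

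We also use the kinematics with $r\ge0$ memory variables,
$$\dot q=f(q)+G(q)k,\qquad \dot z=k',\qquad z\in\mathbb R^r, \tag{4}$$
whose inputs are $k$ and $k'$.

**Theorem 1.** *Let Assumption 1 hold.*

1. *If $\mathcal F\times\mathbb R^r$ is a bundle, then (4) has a CBF on this set.*
2. *If $\mathcal F\times\mathbb R^m$ is a bundle, then (3) has a CBF on this set.*

*In both cases, the feedback can agree with a given periodic nominal feedback on a given compact set.*

*Proof.* By Lemma 1, it suffices to construct cages over a cube $D$ on which the bundle is trivial. Put $y=(q,z)$ and fix $L$ and $c$.

*Step 1: Full actuation.* Take a smooth proper nonnegative function on the model fiber and a large regular value. Subtracting this value and truncating gives a smooth function $b(y,w)$ over $D$. It is negative on $L$, equals $1$ outside a compact set, and satisfies $\partial_yb\ne0$ on $\{b=0\}$. For large $C$, the compactly supported field $Z=-C\nabla_yb$ satisfies
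$$\partial_tb+(f+Z)b+c|\partial_wb|<0\quad\text{on }\{b=0\}. \tag{5}$$
Here the gradient is taken in any metric, and vector fields act as derivations.

*Step 2: Removing brackets.* We use oscillatory inputs, as in [21], [22]. Let $\mathcal V_1$ consist of the fields $(Gk,k')$, where $k,k'$ are smooth, periodic, compactly supported functions of $(t,y,w)$. Let
$$\mathcal V_{j+1}=\mathcal V_j+\operatorname{span}[\mathcal V_j,\mathcal V_j],$$
with $t$ and $w$ frozen in the brackets. These spaces are modules over the smooth functions, since $\varphi[Z_1,Z_2]=[\varphi Z_1,Z_2]+(Z_2\varphi)Z_1$. Assumption 1 and a partition of unity give $Z\in\mathcal V_j$ for some $j$.

Suppose (5) holds with $Z=Z_0+[Z_1,Z_2]$. For a large integer $\lambda$, put $\tau=\lambda t$ and
$$S=\sqrt2\,(Z_1\cos\tau+Z_2\sin\tau),\qquad \hat S=\sqrt2\,(Z_1\sin\tau-Z_2\cos\tau).$$
Treating $\tau$ as a separate variable, we have $\partial_\tau\hat S=S$, and the mean of $-S\hat Sb$ over $\tau$ is $[Z_1,Z_2]b$. So there is a compactly supported $b_2$, periodic in $\tau$, with $\partial_\tau b_2=S\hat Sb+[Z_1,Z_2]b$. Set
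$$Z^\lambda=Z_0+\lambda^{1/2}S,\qquad b^\lambda=b-\lambda^{-1/2}\hat Sb+\lambda^{-1}b_2 .$$
The terms of order $\lambda^{1/2}$ cancel, and
$$\partial_tb^\lambda+(f+Z^\lambda)b^\lambda=\partial_tb+(f+Z)b+O(\lambda^{-1/2}).$$
Moreover, $b^\lambda-b$ and $\partial_w(b^\lambda-b)$ are $O(\lambda^{-1/2})$ and have fixed compact support. For large $\lambda$, the pair $(b^\lambda,Z^\lambda)$ therefore satisfies (5), and $b^\lambda$ is negative on $L$.

Removing the brackets one at a time, we reach $Z\in\mathcal V_1$ in finitely many steps. This gives a cage for (4) and proves the first claim. The cage equals $1$ outside a compact set, and its feedback $(k,k')$ has compact support.

*Step 3: Storing $z$ in $\eta$.* Let $r=m$. Given a compact set $L$ for (3), let $L_0$ be its projection to $\mathcal F_D$. Take $b,k,k'$ from Step 2 with $b<0$ on $L_0\times\{|z|\le1\}$.

Since $m\ge2$, there is a smooth loop $R:\mathbb T\to SO(m)$ with mean zero. For even $m$, rotate each coordinate pair by $\tau$. For odd $m$, do this to the first $m-1$ coordinates and compose with a rotation of the last two by $2\tau$. Let $\hat R$ be a periodic primitive of $R$. Define $z$ implicitly by
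$$\eta=k(t,q,z,w)+KR(\lambda t)z, \tag{6}$$
where $\lambda$ is a new large integer. For $K>2\sup\|\partial_zk\|$, the right side is a diffeomorphism of $\mathbb R^m$ in $z$. Its inverse $z(t,q,\eta,w)$ satisfies, independently of $\lambda$,
$$|z|\le\frac{|\eta|+\sup|k|}{K},\qquad \|\partial_wz\|\le\frac2K\sup\|\partial_wk\|.$$
The feedback
$$u=(\partial_\eta z)^{-1}\big(k'-\partial_tz-\partial_qz\,(f+G\eta)\big)$$
does not involve $\dot w$. It yields
$$\dot q=f+Gk+KGR(\lambda t)z,\qquad \dot z=k'+\partial_wz\,\dot w .$$
Put $\tilde b=b-\lambda^{-1}K\,\partial_qb\,G\hat R(\lambda t)z$. The correction has compact support. For $|\dot w|\le c$,
$$\dot{\tilde b}=\partial_tb+\partial_qb\,(f+Gk)+\partial_zb\,k'+\partial_wb\,\dot w+O(1/K)+O_K(1/\lambda), \tag{7}$$
where only the last constant depends on $K$. Choose $K$ large and then $\lambda$ large. By (5), $\dot{\tilde b}<0$ on $\{\tilde b=0\}$. On $L$ we have $|z|\le1$, so $\tilde b<0$ there. Since (6) is a global change of coordinates, $\{\tilde b\le1/2\}$ is compact. Thus $\tilde b$ is a cage for (3). ∎

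## III. Problem Formulation and Main Results

The *force-controlled robot* is (3), with admissible set $\mathcal F\times\mathbb R^m$. The *velocity-controlled robot* is (3a), with input $\eta$ and admissible set $\mathcal F$. The problem is to determine, for each robot, the free sets that admit a safe feedback. No regularity of $\partial\mathcal F$ is assumed.

Recall that $\mathcal F\to W$ is a *Serre fibration* if every homotopy of maps from a finite polyhedron into $W$ lifts to $\mathcal F$, starting from any given lift of its initial map. Every bundle is a Serre fibration.

We first develop a test for bundles. We then apply it to safe closed loops and to fibrations.

### A. A Test for Local Triviality

Let $E\subset X\times W$ be open. Let $I\cong[0,1]$ be a segment that crosses a cube parallel to a coordinate axis, and write $E_t$, $t\in I$, for the slices over it.

A *domain* is a compact submanifold of $X$ of codimension zero, possibly with boundary. A *transport* of a domain $A$ over an interval is a smooth family of embeddings $e_t:A\to E_t$. Its track $\{(e_t(a),t)\}$ is a *tube*. The tracks of $\operatorname{int}A$ and $\partial A$ are the *inside* and the *wall* of the tube.

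We say that $E$ has the *extension property over $I$* if there is a class of "admissible" domains, closed under diffeomorphism, such that the following hold.

- **(E1)** Every compact subset of $E_t$ lies in the interior of an admissible domain in $E_t$.
- **(E2)** Let $A'\subset\operatorname{int}A$ be admissible domains in $E_s$, and let $J\subset I$ be a closed interval with endpoint $s$. Every transport of $A'$ over $J$ that is the inclusion at $s$ extends to a transport of $A$ over $J$ that is the inclusion at $s$.

**Lemma 2.** *If $E$ has the extension property over every coordinate segment of a cube $D$, then $E_D\to D$ is a trivial smooth bundle.*

*Proof. Step 1: Every compact set $L$ over a segment lies inside a tube over that segment.* By (E1) and compactness, there are $0=t_0<\dots<t_\nu=1$ and admissible domains $A_i$ such that
$$L_t\subset\operatorname{int}A_i,\qquad A_i\subset E_t\qquad(t_i\le t\le t_{i+1}).$$
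The constant transport of $A_0$ works over $[0,t_1]$. Suppose a transport $e'_t$ of an admissible $A'$ works over $[0,t_i]$. Choose an admissible $A\subset E_{t_i}$ whose interior contains $e'_{t_i}(A')\cup A_i$. By (E2), transport $A$ backward so as to extend $e'_t$, and forward so as to extend the constant transport of $A_i$. The required inclusions are open conditions, so a small perturbation makes the combined transport smooth at $t_i$. Induction completes this step.

*Step 2: Disjoint walls.* Write $w=(t,w')$ with $w'\in[0,1]^{d-1}$, and let $L\subset E_D$ be compact. Say that a tube *fits $L$ at $w'$* if, over the segment $w'$, it lies in $E$ and has $L$ inside it. Such a tube also fits $L$ at nearby $w'$.

Start with $P_0=[0,1]^{d-1}$ and $L^0=L$. Suppose $P_j$ is a compact polyhedron of dimension at most $d-1-j$. By Step 1, we can triangulate it so finely that each simplex $\sigma$ of dimension $d-1-j$ has a compact neighborhood $V_\sigma$ on which one tube $T_\sigma$ fits $L^j$. Let $P_{j+1}$ be the union of the lower-dimensional simplices, and put
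$$L^{j+1}=L^j\cup\bigcup_\sigma(T_\sigma\times V_\sigma).$$
The process stops at $P_d=\emptyset$.

Now choose compact sets $Y_\sigma\subset V_\sigma$ in decreasing order of $j$. Suppose the interiors of the sets already chosen cover $P_{j+1}$. The uncovered part of $P_j$ consists of disjoint compact subsets of its open top-dimensional simplices. Enlarge these to disjoint compact neighborhoods $Y_\sigma$.

The resulting sets cover $[0,1]^{d-1}$. The walls $\partial T_\sigma\times Y_\sigma$ are pairwise disjoint. Indeed, walls with the same $j$ lie over disjoint sets, and a later tube has the earlier tubes inside it.

*Step 3: Trivialization.* Repeat Step 2 with $L$ running through an exhaustion of $E_D$ and containing all earlier tubes. This gives a locally finite family of disjoint compact walls. By a partition of unity, $\partial/\partial w_1$ has a smooth lift to $E_D$ that equals the velocity of the transport on each wall. Its trajectories cannot cross the walls, and every point is inside a tube. Hence its trajectories exist over whole segments in both directions.

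Do the same for each coordinate. Flowing successively for times $w_1,\dots,w_d$ gives a diffeomorphism $E_0\times D\to E_D$ over $D$. ∎

The first application concerns an arbitrary system (1).

**Proposition 1.** *Suppose that along each smooth motion some feedback for (1) is safe. The feedback may depend on the motion. Then $E$ is a bundle. For triviality over a cube, it suffices to assume this for motions that traverse its coordinate segments, in both directions, at some constant coordinate speed.*

*Proof.* Let all domains be admissible, so that (E1) holds. For (E2), choose a motion that runs through $J$ starting at $s$. Its safe closed loop is a forward complete time-dependent vector field. Modify this field on a compact set so that it equals the velocity of the given transport along the track of $A'$.

The modified field is still forward complete. A solution with a finite escape time would eventually leave that compact set for good. It would then solve the original equation, which has no finite escape. The modified flow, restricted to $A$, is the required transport. Apply Lemma 2. ∎

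### B. From Fibrations to Bundles

Write $\operatorname{Emb}(A,M)$ for the space of smooth embeddings. We use the following theorem of Goodwillie, Klein and Weiss [23], [24].

> Let $A$ be a compact $\ell$-manifold built from handles of index at most $\ell-3$, and let $M$ be an $\ell$-manifold. Let $\mathcal O_j$ be the poset of open subsets of $\operatorname{int}A$ that are diffeomorphic to disjoint unions of at most $j$ open balls. Then the connectivity of the natural map
> $$\operatorname{Emb}(A,M)\to\operatorname*{holim}_{V\in\mathcal O_j}\operatorname{Emb}(V,M)$$
> tends to infinity with $j$.

We need only this direct consequence.

**Lemma 3.** *Let $A$ and $M$ be as above, with $\ell\ge3$. If $O\subset M$ is open and the inclusion is a weak homotopy equivalence, then so is $\operatorname{Emb}(A,O)\to\operatorname{Emb}(A,M)$.*

*Proof.* Let $\Sigma\subset O$ be finite. Since $\ell\ge3$, deleting $\Sigma$ changes neither components nor fundamental groups. By excision,
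$$H_*(M\setminus\Sigma,\,O\setminus\Sigma)\cong H_*(M,O)=0$$
with all local coefficients. By Whitehead's theorem, $O\setminus\Sigma\to M\setminus\Sigma$ is a weak equivalence.

Induction with the Fadell–Neuwirth fibrations shows that $O\to M$ induces weak equivalences of all ordered configuration spaces. For $V\in\mathcal O_j$, the space $\operatorname{Emb}(V,M)$ is naturally equivalent to a frame bundle over a configuration space. So $\operatorname{Emb}(V,O)\to\operatorname{Emb}(V,M)$ is a weak equivalence. Homotopy limits preserve weak equivalences, and the quoted theorem finishes the proof. ∎

For a smooth motion $w(\cdot)$, define the swept free space
$$\mathcal F^{w}=\{(q,t)\in Q\times\mathbb R:\ q\in\mathcal F_{w(t)}\}.$$
Consider the following condition.

**(H)** For every smooth motion and every $t$, the slice inclusion $\mathcal F_{w(t)}\to\mathcal F^w$ is a weak homotopy equivalence.

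A Serre fibration satisfies (H), because its pullback $\mathcal F^w\to\mathbb R$ is a fibration over a contractible base.

**Proposition 2.** *If the open set $\mathcal F\subset Q\times W$ satisfies (H), then $E=\mathcal F\times\mathbb R^m$ is a bundle for every $m\ge2$.*

*Proof.* By (H), all slices of $\mathcal F$ have the same weak homotopy type. If one has a compact component, they all have nonzero $H_n(\,\cdot\,;\mathbb Z/2)$. Each then has a compact component, which must equal $Q$. In that case $\mathcal F=Q\times W$. So assume that no slice has a compact component.

Call a domain admissible if it is built from handles of index at most $n-1$. Every compact subset of a slice of $\mathcal F$ lies in the interior of a compact $n$-dimensional submanifold with no closed component. Such a submanifold needs no $n$-handles. Taking its product with a large disk in $\mathbb R^m$ and rounding corners proves (E1).

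For (E2), extend the segment to a smooth motion and put
$$M=\mathcal F^w\times\mathbb R^{m-1},\qquad \ell=\dim M=n+m.$$
Since $m\ge2$, admissible domains have handle indices at most $\ell-3$.

Choose a smooth $\delta>0$ on $\mathcal F^w$ such that $(q,t')\in\mathcal F^w$ whenever $|t'-t|\le\delta(q,t)$. Then
$$\iota_t(q,z)=\big(q,\ t+\delta(q,t)\tanh z_1,\ z_2,\dots,z_m\big) \tag{8}$$
identifies $E_t$ with an open subset $O_t$ of the fixed manifold $M$. The union of the sets $O_t\times\{t\}$ is open in $M\times\mathbb R$. By (H), each inclusion $O_t\subset M$ is a weak equivalence.

Let $A'\subset\operatorname{int}A$ be admissible domains in $O_s$, and let a transport of $A'$ over $J$ be given. Extend this transport to an ambient isotopy of $M$, and apply the inverse isotopy to the sets $O_t$. We may therefore assume that the transport of $A'$ is the constant inclusion.

Let $\mathcal R_t$ and $\mathcal R$ be the spaces of embeddings of $A$ into $O_t$ and $M$, respectively, that are the inclusion on $A'$. Restriction of embeddings from $A$ to $A'$ is a fibration [25], and these spaces are its fibers. Lemma 3, applied to $A$ and $A'$, shows that $\mathcal R_t\to\mathcal R$ is a weak equivalence. Hence exactly one path component $\mathcal P_t$ of $\mathcal R_t$ maps into the component of the inclusion $A\subset M$.

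An element of $\mathcal P_t$ has compact image, so it belongs to $\mathcal P_{t'}$ for all nearby $t'$. Divide $J$ into consecutive closed intervals, on each of which one fixed embedding belongs to every $\mathcal P_t$. On the interval containing $s$, use the inclusion.

At a common endpoint $t$, join the two chosen embeddings by a smooth path in $\mathcal P_t$. The track of this path is compact, so it lies in $O_{t'}$ for $t'$ near $t$. Traverse the path within that short time interval. The result is a transport of $A$ that fixes $A'$. This proves (E2), and Lemma 2 applies. ∎

### C. Exact Criteria for Safety-Critical Control

To compare feedback with planning, fix a motion $w(\cdot)$. A *continuous plan* for it is a continuous map
$$\phi(t,t_0,q)\in\mathcal F_{w(t)},\qquad t\ge t_0,\quad q\in\mathcal F_{w(t_0)},$$
with $\phi(t_0,t_0,q)=q$. A plan may use the entire future of the motion and need not obey (3). No relation between plans for different motions is required.

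**Theorem 2 (Force control).** *Under Assumption 1, the following are equivalent.*

1. *The projection $\mathcal F\to W$ is a Serre fibration.*
2. *Every smooth motion admits a continuous plan.*
3. *The force-controlled robot has a CBF on $\mathcal F\times\mathbb R^m$.*
4. *The force-controlled robot has a safe feedback.*

*When they hold, the feedback can be periodic and can agree with a given periodic nominal feedback on a given compact subset of $\mathcal F\times\mathbb R^m$.*

*Proof.* Statement 1 implies (H), as noted above. Statement 2 also implies (H). To see this, fix a motion and a time $t$. Move each point $(q,t_0)\in\mathcal F^w$ with $t_0\le t$ to time $t$ along its plan. For $t_0\ge t$, use a plan for the reversed motion. This is a deformation retraction of $\mathcal F^w$ onto the slice at $t$.

If (H) holds, then $\mathcal F\times\mathbb R^m$ is a bundle by Proposition 2. Its fiberwise retract $\mathcal F$ is then a Serre fibration, which is statement 1. Theorem 1 gives statement 3 and the final assertion.

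Statement 3 implies statement 4 by (2). Finally, given a safe feedback, start the robot at rest and record its configuration. This is a continuous plan, so statement 4 implies statement 2. ∎

**Remark 1.** The last step uses only safety and continuous dependence on the initial time and configuration. It therefore applies to controllers with memory, prediction or further integrators. As long as they have this continuity, none of them succeeds on a free set that has no CBF.

**Theorem 3 (Velocity control).** *Under Assumption 1, the following are equivalent.*

1. *The set $\mathcal F$ is a bundle.*
2. *The velocity-controlled robot has a CBF on $\mathcal F$.*
3. *It has a safe feedback.*
4. *Along each smooth motion, some feedback for it is safe.*

*Proof.* Theorem 1 with $r=0$ shows that 1 implies 2. Inequality (2) shows that 2 implies 3, and 3 clearly implies 4. Proposition 1 shows that 4 implies 1. ∎

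**Remark 2.** By Proposition 2 and Theorem 1 with $r=2$, two real controller states let the velocity-controlled robot handle every Serre fibration. The force-controlled robot already carries such states in its velocities.

We finally turn to $N\ge1$ copies of the robot of [8]:
$$\dot x_i=v_ie_i,\qquad\dot\theta_i=\omega_i,\qquad\dot v_i=u_{i1},\qquad\dot\omega_i=u_{i2}, \tag{9}$$
where $x_i\in\mathbb R^2$, $\theta_i\in\mathbb T$ and $e_i=(\cos\theta_i,\sin\theta_i)^\top$. Suppose the constraints involve only positions, so that $\mathcal F=\mathcal U\times\mathbb T^N$ with $\mathcal U\subset\mathbb R^{2N}\times W$ open. This includes obstacle avoidance and mutual avoidance for disk-shaped robots. The headings can then replace the clock.

**Theorem 4 (Unicycles).** *System (9) has a safe feedback if and only if $\mathcal U\to W$ is a Serre fibration. In that case it has a time-invariant CBF and a safe time-invariant feedback.*

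*Proof.* Necessity follows from Theorem 2, since $\mathcal U$ is a fiberwise retract of $\mathcal F$.

Conversely, let $\mathcal U\to W$ be a Serre fibration. Then $\mathcal U\times\mathbb R^N$ is a bundle. For $N\ge2$, this is Proposition 2. For $N=1$, it follows from Meigniez's theorem that a surjective submersion with two-dimensional fibers is a bundle if it is a Serre fibration [20].

Fix $D$, $L$ and $c$, and let $L_0$ be the projection of $L$ to $\mathcal U_D$. Apply Step 1 of Theorem 1 to $\dot x_i=k_i$, $\dot z=k'$, with $z\in\mathbb R^N$. It gives a time-invariant cage $b(x,z,w)$, negative on $L_0\times\{|z|\le1\}$, with compactly supported feedback $(k,k')$. Replace (6) by
$$v_i=Kz_i+2\,k_i(x,z,w)^\top e_i .$$
For large $K$, this is a global change of coordinates, with $|z|\le1$ on $L$ and $\partial_wz=O(1/K)$. Choose the inputs $u_{i1}$ so that $\dot z=k'+\partial_wz\,\dot w$. We have
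$$\dot x_i-k_i=Kz_ie_i+(2e_ie_i^\top-I)k_i .$$
The right side has mean zero in $\theta_i$. Let $\Theta_i$ be a periodic primitive of it in $\theta_i$, and put
$$\tilde b=b-\lambda^{-1}\sum_i\partial_{x_i}b\;\Theta_i .$$
At states where all $\omega_i=\lambda$, the oscillating terms cancel as in (7). Choosing $K$ and then $\lambda$ large, we get $\dot{\tilde b}<0$ at these states on $\{\tilde b=0\}$, for all $|\dot w|\le c$. Also $\tilde b<0$ on $L$.

It remains to backstep through $\omega$, as in [5], [8]. Set
$$\hat b=\tilde b+\varepsilon\sum_i(\omega_i-\lambda)^2 .$$
For small $\varepsilon>0$, this function is negative on $L$, and $\{\hat b\le1/2\}$ is compact. Consider a point of $\{\hat b=0\}$. If all $\omega_i=\lambda$, the preceding inequality gives $\dot{\hat b}<0$. Otherwise some input $u_{i2}$ can make $\dot{\hat b}$ as negative as desired. Hence $\hat b$ is a time-invariant cage, and Lemma 1 applies. ∎

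## IV. Examples

*Example 1 (Moving disks).* Consider one disk-shaped unicycle among finitely many moving disks. Inflate the obstacles by the robot radius, and let $\mathcal U_w$ be the complement of the resulting closed disks. Let $W$ be a connected manifold of obstacle positions containing one position at which these disks are disjoint.

If the disks are disjoint for every $w\in W$, isotopy extension makes $\mathcal U$ a bundle. Theorem 4 then gives a time-invariant feedback that is safe at all obstacle speeds. If two disks meet for some $w$, the rank of $H_1(\mathcal U_w)$ drops there, so $\mathcal U\to W$ is not a fibration. In that case some motion admits no continuous plan, even when it is known in advance.

*Example 2 (Contractible slices).* The projection from an open subset of a product is a Serre microfibration, meaning that homotopies of finite polyhedra lift for a short time. A Serre microfibration with weakly contractible fibers is a Serre fibration [26]. Hence, under Assumption 1, the force-controlled robot has a CBF whenever every slice $\mathcal F_w$ is contractible, however irregular the boundary is.

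This observation separates force control from velocity control. Mazur [27] constructed a compact contractible smooth 4-manifold whose boundary is not simply connected and whose double is $S^4$. It therefore embeds in the open unit ball of $\mathbb R^4$, with the origin in its interior.

Approximate a defining function of this manifold by a polynomial, in the $C^1$ norm on the ball of radius $3$. Then subtract a high even power of $|\xi|/2$. This gives a polynomial $p(\xi)$ with $p(0)>0$ such that $\Omega=\{p>0\}$ is diffeomorphic to the interior of Mazur's manifold. For two unicycles and $W=\mathbb T$, define
$$\mathcal U=\Big\{(x,w)\in\mathbb R^4\times\mathbb T:\ |x|<1,\ \ p\Big(\frac{x\cos w}{1-|x|^2}\Big)>0\Big\}. \tag{10}$$
The slices are bounded and semialgebraic.

**Proposition 3.** *For the free set (10), the two force-controlled unicycles have a time-invariant CBF and a safe time-invariant feedback. For the two velocity-controlled unicycles, no smooth feedback, even a time-varying one, is safe along the single known motion $w(t)=t$.*

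*Proof.* Each slice is a ball or is diffeomorphic to $\Omega$, so it is contractible. Theorem 4 gives the first claim.

Suppose a velocity feedback is safe along $w(t)=t$. Since $\mathcal U_w=\mathcal U_{-w}$, one is also safe along $w(t)=-t$. By Proposition 1, $\mathcal U\times\mathbb T^2$ is trivial over $[0,\pi/2]$. Its end slices $\Omega\times\mathbb T^2$ and $\mathbb R^4\times\mathbb T^2$ are then diffeomorphic. Their fundamental groups at infinity are $\pi_1(\partial\Omega)\times\mathbb Z^2$ and $\mathbb Z^2$. These are not isomorphic, a contradiction. ∎

Append $w$ to the kinematic state, with $\dot w=1$. This gives an autonomous control-affine cascade of the form considered in [8]. It has a reciprocal CBF with $\dot B\le\gamma/B$. Its kinematic subsystem has no continuously differentiable reciprocal CBF, because a partition of unity would turn one into a safe smooth feedback. Thus the converse of [8, Theorem 1] fails.

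## V. Conclusion

For robots with at least two bracket-generating, unbounded inputs, smooth safe feedback from all collision-free states exists exactly on Serre fibrations under force control, and exactly on fiber bundles under velocity control. Under force control, reciprocal CBFs therefore succeed whenever continuous planning with perfect prediction does. Design at the kinematic level can miss such cases.

The constructions prove existence and use high gains and fast oscillations. They preserve a nominal controller on any prescribed compact set, but they do not provide global convergence to a target. Input bounds, obstacles whose motion cannot be reversed, and time-invariant feedback for general robots remain to be studied.
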